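\documentclass{article}

\usepackage{amssymb,amsfonts,amsmath,latexsym}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{met}[thm]{Method}

\newcommand\R{{\mathbb R}}
\newcommand\C{{\mathbb C}}
\newcommand\E{{\mathbb E}}
\newcommand\Prob{{\mathbb P}}
\newcommand\one{{\mathbf 1}}
\newcommand\eps{\varepsilon}
\newcommand{\Cov}{\mbox{\rm Cov}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{Conformal quasi-invariance and identification of deformed Mat\'ern-type fields through one excursion set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract}
Let $X$ be a stationary and isotropic Gaussian field on $\R^2$ of Mat\'ern type, with any smoothness index $\nu>0$, and let $\theta$ be an orientation-preserving $\mathcal C^\infty$-diffeomorphism of the plane. One excursion set of $X\circ\theta$ is observed exactly in a bounded convex window, the covariance and the level being unknown. We prove that, if its boundary is not empty, this set determines $\nu$ and the complex dilatation of $\theta$ along that boundary. It determines nothing else, in the sense that these data give the Lebesgue decomposition of any one of its possible laws with respect to any other. In particular, composing $\theta$ with a conformal map replaces the law of the excursion set by an equivalent one. On the other hand, a real-analytic deformation of the plane is identified up to a similarity by the excursion set in an arbitrarily small disc that meets its boundary.
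\vspace{1cm}

A deformed field $X_\theta=X\circ\theta$ is made of a stationary and isotropic random field $X$ and of a deterministic change of coordinates $\theta$. Since the work of Sampson and Guttorp \cite{SG92}, it has been a standard way to model non-stationary data, with applications to textured images and to gravitational lensing. There is often a single image, and sometimes it is binary: we only see where the field exceeds some unknown level. This paper asks what such an image says about $\theta$.

When the values of the field are observed, much is known. Anderes and Stein \cite{AS08} describe $\theta$ by its complex dilatation $\mu$, which gives the shape of the infinitesimal ellipses sent to circles, and by a local scale. Anderes and Chatterjee \cite{AC09} prove, for a class of non-differentiable Gaussian fields, that one realization on a bounded domain yields both quantities, hence $\theta$ up to a rigid motion.

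For excursion sets, the results we know of are of two kinds. The contour method of Caba\~na \cite{C87}, developed in \cite{B21} and \cite{ADD25}, uses one realization, but $\theta$ is linear and consistency requires a growing window. Fournier \cite{F17} allows a nonlinear $\theta$. She obtains its Jacobian determinant, and $\mu$ up to complex conjugation, from the \emph{mean} Euler characteristics of excursion sets over segments and rectangles. She points out that these means are hard to estimate from one realization, and proposes a procedure for spiral deformations only. The case of one realization, a bounded window and a general deformation was left open.

We solve this problem for $\mathcal C^\infty$ deformations and for fields of Mat\'ern type. By this we mean that the spectral density behaves like $c|\xi|^{-2\nu-2}$, with a relative error $O(|\xi|^{-\gamma})$, $\gamma>1$; see Assumption \textbf{(M)} in Section \ref{sec-not}. All Mat\'ern fields are covered, differentiable or not. Consider two such models with the same $\nu$, observed in a bounded convex window. Their covariances and levels may differ. If $\mu_1$ and $\mu_2$ are the two dilatations and $\Gamma$ is the boundary of the excursion set, our main result reads as follows.
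\begin{quote}
\emph{The two laws of the excursion set are equivalent on the event $\{\mu_1=\mu_2\text{ on }\Gamma\}$ and mutually singular on its complement.}
\end{quote}

In Section \ref{sec-conf}, we show that $X_\theta$, multiplied by a power of the Jacobian determinant, is equivalent in law to a field whose value at $x$ involves $\theta$ only through $\mu(x)$. A positive factor does not change signs, so conformal maps cannot be detected with certainty. Thresholding therefore destroys the second of the two quantities estimated in \cite{AC09}. For homotheties and Mat\'ern fields, the equivalence of the fields is Zhang's theorem \cite{Z04}. Related exact symmetries are known: fractional Gaussian fields are covariant under M\"obius maps, although not under general conformal maps \cite{PRRZ16}, and log-correlated fields, which formally correspond to $\nu=0$, have a full conformal symmetry \cite{DHKS}.

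In Section \ref{sec-id}, we compute $\mu$ on $\Gamma$ from the excursion set. For $\nu\le1$ we compare the frequencies of sign changes in three directions, which approximate a local time \cite{GH80,W85}. For $\nu>1$ this fails, because $\Gamma$ has a tangent and only one direction is visible at each point. We then apply higher-order quadratic variations \cite{IL97} twice. The first application measures the roughness of the tangent angle along $\Gamma$. The resulting function is itself rough, and its variations give $\mu$ in closed form.

There are three main results. Theorem \ref{thm-conf} is the conformal quasi-invariance, for any finite number of levels. Theorem \ref{thm-id} identifies $\nu$ and $\mu_{|\Gamma}$. Theorem \ref{thm-main} is the Lebesgue decomposition stated above. From them we deduce the identification of real-analytic deformations (Corollary \ref{cor-an}) and a one-realization characterization of spiral deformations (Corollary \ref{cor-spiral}). We do not treat infinitely differentiable fields, and we give no rates for pixelated data.

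\section{Notations and assumptions}
\label{sec-not}

We identify $\R^2$ with $\C$. We write $\jb{\xi}=(1+|\xi|^2)^{1/2}$, $H^r$ for the Sobolev spaces on $\R^2$ and $\mathcal H^1$ for the one-dimensional Hausdorff measure. For non-integer $r$, $\mathcal C^r$ is the local H\"older class. The signs $\lesssim$ and $\asymp$ denote inequalities up to constants that may depend on the model and on the window.

A \emph{deformation} is an orientation-preserving $\mathcal C^\infty$-diffeomorphism $\theta$ of $\R^2$. We denote by $J$ its Jacobian matrix, by $\lambda=\sqrt{\det J}$ its local scale and by $\mu=\partial_{\bar z}\theta/\partial_z\theta$ its complex dilatation, so that $|\mu|<1$. For $|m|<1$, the map $L_mv=(v+m\bar v)/\sqrt{1-|m|^2}$ is symmetric and positive definite, with determinant $1$ and inverse $L_{-m}$. We have
\begin{equation}
\label{polar}
Jv=\partial_z\theta\,(v+\mu\bar v),\qquad J^{\top}J=\lambda^2L_\mu^2,\qquad |J^{-\top}\xi|=\lambda^{-1}|L_{-\mu}\xi|.
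\end{equation}
Two deformations $\theta$ and $\theta'$ have the same dilatation on an open set $D$ if and only if $\theta'\circ\theta^{-1}$ is holomorphic on $\theta(D)$.

The following conditions on the underlying field form Assumption \textbf{(M)}:
\begin{equation*}
\left\{
\begin{aligned}
&X\text{ is Gaussian, centered, continuous, stationary and isotropic;}\\
&\text{its covariance is }C(x)=\textstyle\int e^{ix\cdot\xi}f(\xi)\,d\xi,\text{ with }f>0\text{ of class }\mathcal C^\infty;\\
&\text{there are }\nu>0,\ c>0\text{ and }\gamma\in(1,2]\text{ such that, for every multi-index }j,\\
&\qquad\big|\partial^j\big(f(\xi)-c|\xi|^{-2\nu-2}\big)\big|\lesssim|\xi|^{-2\nu-2-\gamma-|j|}\quad\text{for }|\xi|\ge1.
\end{aligned}
\right.
\end{equation*}
We set $s=\nu+1$, so that $f\asymp\jb\xi^{-2s}$. The realizations are of class $\mathcal C^r$ for every $r<\nu$. The Mat\'ern densities $c(a^2+|\xi|^2)^{-\nu-1}$ satisfy \textbf{(M)} with $\gamma=2$. For $\nu>2$, these fields also satisfy the assumptions of \cite{F17} after normalization.

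A \emph{model} is a triple $(X,\theta,u)$, where $X$ satisfies \textbf{(M)}, $\theta$ is a deformation and the level $u$ is a $\mathcal C^\infty$ function on $\R^2$. A variable level allows for an unknown smooth trend and an unknown smooth variance. The window $D$ is a non-empty bounded convex open set, with closure $T$. We put
\[
Y=X_\theta-u,\qquad A=\{x\in D\;/\;Y(x)\ge0\},\qquad\Gamma=D\cap\partial A .
\]
A \emph{piece} of $\Gamma$ is a non-empty relatively open subset of $\Gamma$. Curves and arcs are always embedded.

The set $A$ is a random element of the standard Borel space of relatively closed subsets of $D$. The Borel map $g\mapsto D\cap\{g\ge0\}$ sends Borel subsets of $\mathcal C(T)$ to analytic, hence universally measurable, sets. Any almost sure property of $A$ therefore holds on a Borel set of full measure for the law of $A$.

We use the Feldman--H\'ajek and Cameron--Martin theorems in the following form \cite{Bo98}. Let two Gaussian laws on $\mathcal C(T)$ have covariance forms $q_0$ and $q_1$ on the span of the Dirac masses, with $q_1$ positive definite. Let $V$ be the completion of this span for $q_1$. The laws are equivalent if three conditions hold: $q_0-q_1$ extends to a Hilbert--Schmidt form on $V$, the extension of $q_0$ vanishes only at $0$, and the difference of the means is a continuous linear form on $V$.

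\section{Which deformations does an excursion set miss?}
\label{sec-conf}

We first build a reference field that depends only on $\nu$, in the manner of Priestley's evolutionary spectra \cite{P65}. Let $W$ be a Hermitian complex white noise and let $Z'$ be an independent centered stationary Gaussian field with spectral density $\jb\xi^{-2s-2}$. For $x\in\R^2$ and $|m|<1$, set
\[
Z(x,m)=\int e^{ix\cdot\xi}\,\jb{L_{-m}\xi}^{-s}\,W(d\xi)+Z'(x).
\]
All the derivatives of the integrand with respect to $m$ are $O(\jb\xi^{-s})$, locally uniformly in $m$. By Kolmogorov's criterion, we may choose a version such that $Z$ and $\nabla_mZ$ are jointly continuous. We write $Z_\mu(x)=Z(x,\mu(x))$.

\begin{prop}
\label{prop-nf}
Let $(X,\theta,u)$ be a model and let $w=c^{-1/2}\lambda^{-\nu}$. Then $wY$ and $Z_\mu$ have equivalent laws on $\mathcal C(T)$.
\end{prop}
{\bf Proof.}
Let $C_0$ and $C_1$ be the covariances of $Z_\mu$ and $wY$. We show that their difference is smoother than either of them.

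Let $S^r$ be the class of smooth functions $b(x,y,\xi)$ such that $|\partial_{x,y}^{k}\partial_\xi^jb|\lesssim\jb\xi^{r-|j|}$ for all $j,k$, locally uniformly in $(x,y)$. For $r<-2$, put
\[
I(b)(x,y)=\int e^{i(x-y)\cdot\xi}\,b(x,y,\xi)\,d\xi .
\]
Integration by parts gives
\begin{equation}
\label{ipp}
(x-y)^jI(b)=I\big((i\partial_\xi)^jb\big),\qquad (i\partial_\xi)^jb\in S^{r-|j|}.
\end{equation}
In particular, $I(b)$ is smooth off the diagonal. This applies to $C(x-y)=I(f)$, so $C_1$ is smooth off the diagonal. It also applies to $C_0=I(b_0)$, where
\[
b_0=\jb{L_{-\mu(x)}\xi}^{-s}\jb{L_{-\mu(y)}\xi}^{-s}+\jb\xi^{-2s-2}.
\]
Near the diagonal we use Kuranishi's change of variables \cite{Sh01}. We have $\theta(x)-\theta(y)=\tilde J(x,y)(x-y)$, where $\tilde J(x,y)=\int_0^1J(y+t(x-y))\,dt$ is invertible for $y$ close to $x$. There, $C_1=I(b_1)$ with
\[
b_1=w(x)\,w(y)\,\frac{f(\tilde J(x,y)^{-\top}\xi)}{\det\tilde J(x,y)} .
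\]

Both $b_0$ and $b_1$ belong to $S^{-2s}$, and both are symmetric in $(x,y)$. For $x=y$ and $|\xi|\ge1$, both are equal to $|L_{-\mu(x)}\xi|^{-2s}$ up to a term of class $S^{-2s-\gamma}$. For $b_1$, this follows from \textbf{(M)}, from (\ref{polar}) and from $c\,w^2\lambda^{2s-2}=1$. Thus $b=b_1-b_0$ satisfies $b(x,x,\xi)\in S^{-2s-\gamma}$. By symmetry,
\[
(\nabla_yb)(x,x,\xi)=\tfrac12\nabla_x[b(x,x,\xi)]\in S^{-2s-\gamma}.
\]
Taylor's formula in $y$ now writes $b$ as an element of $S^{-2s-\gamma}$ plus $\sum_{|j|=2}(x-y)^jb_j$, with $b_j\in S^{-2s}$. We apply (\ref{ipp}) to the last sum and we insert cut-off functions. Since $\gamma\le2$, we find that, on $T\times T$,
\[
C_1-C_0=I(b')+R,
\]
where $R\in\mathcal C_c^\infty(\R^4)$ and $b'\in S^{-2s-\gamma}$ has compact support in $(x,y)$.

For every $n$, the Fourier transform of $I(b')$ at $(\zeta,\zeta')$ is bounded by a constant times $\int\jb{\zeta-\xi}^{-n}\jb{\zeta'+\xi}^{-n}\jb\xi^{-2s-\gamma}d\xi$. By Peetre's inequality, it is $O(\jb\zeta^{-2s-\gamma}\jb{\zeta+\zeta'}^{-n})$ for every $n$. Hence
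\[
\|I(b')\|^2_{H^s\otimes H^s}\lesssim\int_{\R^2}\jb\zeta^{-2\gamma}\,d\zeta<\infty,
\]
because $\gamma>1$. So $I(b')+R$ defines a Hilbert--Schmidt form on $H^{-s}$.

Let $\psi$ be a finite combination of Dirac masses in $T$. Diffeomorphisms and smooth positive multipliers preserve local Sobolev norms up to constants, so
\[
q_1(\psi)\asymp\|\theta_*(w\psi)\|_{H^{-s}}^2\asymp\|\psi\|^2_{H^{-s}} .
\]
The space $V$ is therefore a closed subspace of $H^{-s}$, with an equivalent norm, and $q_0-q_1$ is Hilbert--Schmidt on it. Thanks to the term $Z'$, we have $q_0(\psi)\gtrsim\|\psi\|^2_{H^{-s-1}}>0$ for $\psi\in V\setminus\{0\}$. Finally, the mean $-wu$ is smooth, so it acts continuously on $V$. The three conditions of Section \ref{sec-not} hold.
\hfill$\Box$
\vspace{0.3cm}

Let $G$ denote either $Y$ or $Z_\mu$. Since $u$ is arbitrary in Proposition \ref{prop-nf},
\begin{equation}
\label{CM}
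\text{$G+h$ and $G$ have equivalent laws on $\mathcal C(T)$ for every $h\in\mathcal C^\infty(\R^2)$.}
\end{equation}

\begin{lem}
\label{lem-anti}
Uniformly in the non-empty set $S\subset T$ and in $\delta>0$,
\[
\Prob(|\inf\nolimits_SG|\le\delta)+\Prob(|\sup\nolimits_SG|\le\delta)\lesssim\sqrt\delta .
\]
Almost surely, $G$ takes both signs in every neighbourhood of each of its zeros in $D$. In particular $\Gamma=D\cap\{Y=0\}$, and every piece of $\Gamma$ has positive $\mathcal H^1$-measure.
\end{lem}
{\bf Proof.}
The density $d_t$ of the law of $G+t$ with respect to that of $G$ is bounded in $L^2$ for $t\in[0,1]$, by the Cameron--Martin formula. With $M=\inf_SG$,
\[
\Prob(|M|\le\delta)^2=\big(\E[d_t(G)\one_{|M-t|\le\delta}]\big)^2\lesssim\Prob(|M-t|\le\delta).
\]
Integrating over $t\in[0,1]$ gives the bound, and the supremum is treated in the same way. Almost surely, $0$ is therefore neither the infimum nor the supremum of $G$ on any rational disc in $D$, which proves the claim on signs. Lastly, if $Y$ takes both signs in a disc, it vanishes on every segment of an open family of parallel segments in this disc. A projection of its zero set then contains an interval.
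\hfill$\Box$

\begin{thm}[Conformal quasi-invariance]
\label{thm-conf}
Let $X$ and $X'$ satisfy \textbf{(M)} with the same $\nu$. Let $\theta$ and $\theta'$ be deformations such that $\theta'\circ\theta^{-1}$ is holomorphic on $\theta(D)$. Let $u_1<\dots<u_k$ and $u_1'<\dots<u_k'$ be smooth functions on $\R^2$. Then
\[
\big(D\cap\{X_\theta\ge u_j\}\big)_{1\le j\le k}\qquad\text{and}\qquad\big(D\cap\{X'_{\theta'}\ge u'_j\}\big)_{1\le j\le k}
\]
have equivalent laws.
\end{thm}
{\bf Proof.}
The two dilatations agree on $T$. For $k=1$, Proposition \ref{prop-nf} shows that both laws are equivalent to that of $D\cap\{Z_\mu\ge0\}$.

For general $k$, the same proposition shows that $\varrho X_\theta$ and $X'_{\theta'}$ have equivalent laws, where $\varrho=w/w'$. We construct a countable deterministic family of smooth functions such that, for every realization, one of its members $h$ satisfies
\begin{equation}
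\label{match}
T\cap\{\varrho X_\theta+h\ge u_j'\}=T\cap\{X_\theta\ge u_j\}\quad\text{for all }j.
\end{equation}
By (\ref{CM}) and a countable union, a null set for the second law is then null for the first. The converse follows by symmetry.

For small $\delta>0$, there is a continuous function $g$ on $T\times\R$, strictly increasing in its second variable, such that $g(x,t)=u_j'(x)+\varrho(x)(t-u_j(x))$ whenever $|t-u_j(x)|\le\delta$. The function $F(x)=g(x,X_\theta(x))$ satisfies $\{F\ge u_j'\}=\{X_\theta\ge u_j\}$. Choose smooth functions $\chi_j$ with values in $[0,1]$ which, on $T$, equal $1$ where $|X_\theta-u_j|\le\delta/2$ and $0$ where $|X_\theta-u_j|\ge\delta$. They can be taken from a fixed countable family. For a polynomial $P$ with rational coefficients, set
\[
h=\sum\chi_j\,(u_j'-\varrho u_j)+\Big(1-\sum\chi_j\Big)P .
\]
Then $\varrho X_\theta+h-F=(1-\sum\chi_j)(P+\varrho X_\theta-F)$. Where this difference is not zero, we have $|F-u_j'|\ge\frac\delta2\min_T\varrho$ for all $j$. So (\ref{match}) holds as soon as $P$ is uniformly close enough to $F-\varrho X_\theta$.
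\hfill$\Box$

\begin{ex}
Let $D=(-L,L)\times(-1,1)$ and let $\theta$ be a deformation equal to $e^z-1$ on $D$. The correlation length of $X_\theta$ changes by a factor $e^{2L}$ across the window. Yet every almost sure property of the excursion set of the stationary field $X$ is also an almost sure property of the excursion set of $X_\theta$. A test between the two may have small errors, but it cannot have zero error.
\end{ex}

\section{Identification of $\mu$ through one excursion set}
\label{sec-id}

For given $\theta$ and $\nu$, Propositions \ref{prop-smooth} and \ref{prop-rough} below are almost sure statements about the set $A$ alone. By Theorem \ref{thm-conf} with $\theta'=\theta$, it is enough to prove them for one Mat\'ern field and one constant level of our choice.

\subsection{Case of a differentiable field}

Here $\nu>1$. We set $\kappa=\nu-1$ and we let $N$ be the smallest integer larger than $2\nu$. For functions $F$ and $F'$ of one real variable, we define
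\[
\Delta_\eps F(t)=\sum_{j=0}^N(-1)^{N-j}\binom NjF(t+j\eps)
\]
and, when the limit exists,
\[
[F,F'](t)=\lim_{n\to\infty}\frac1n\sum_{k=1}^n2^{2k\kappa}\,\Delta_{2^{-k}}F(t)\,\Delta_{2^{-k}}F'(t).
\]
If a piece of $\Gamma$ is a $\mathcal C^1$ arc, we parametrize it by arc length as $t\mapsto z(t)$, with $A$ on its left. We write $\tau=z'=e^{i\alpha}$, with $\alpha$ continuous.

\begin{prop}
\label{prop-smooth}
Let $\nu>1$. Almost surely, $\Gamma$ has a relatively open dense subset $\Gamma_0$, with $\mathcal H^1(\Gamma\setminus\Gamma_0)=0$, which is locally an arc of class $\mathcal C^r$ for every $r<\nu$. On every arc of $\Gamma_0$, the following holds.
\begin{itemize}
\item[(i)] The bracket $[\alpha,\alpha]$ is almost everywhere equal to $e^{2\beta}$, for a continuous real function $\beta$.
\item[(ii)] Almost everywhere, $[\alpha,\beta]$ and $[\beta,\beta]$ exist and
\begin{equation}
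\label{formula}
\mu(z)=e^{2i\alpha}\,\frac{i-(p+iq)}{i+(p+iq)},
\end{equation}
where
\[
p=\frac{[\alpha,\beta]}{(\nu+1)[\alpha,\alpha]},\qquad
q=\sqrt{2\nu-1}\;\frac{\sqrt{[\alpha,\alpha][\beta,\beta]-[\alpha,\beta]^2}}{[\alpha,\alpha]} .
\]
\end{itemize}
\end{prop}

We begin with a law of large numbers along straight lines. For $x,v\in\R^2$, let $U_k(x,v)$ be the vector $2^{k\kappa}\Delta_{2^{-k}}F(0)$, where $F(t)=\nabla X(x+tv)$.

\begin{lem}
\label{lem-good}
Let $X$ be a Mat\'ern field with $\nu>1$. There is $c_0>0$ such that, for each $x$, almost surely and locally uniformly in $v\ne0$,
\begin{equation}
\label{lln}
\frac1n\sum_{k=1}^nU_k(x,v)U_k(x,v)^\top\longrightarrow\Sigma(v),
\end{equation}
where $\Sigma(v)$ has matrix $c_0|v|^{2\kappa}\,\mathrm{diag}(2\nu-1,1)$ in the basis $(v/|v|,iv/|v|)$.
\end{lem}
{\bf Proof.}
We keep $v$ and $v'$ in a fixed disc and we omit $x$. By scaling and dominated convergence, $\E[U_k(v)U_k(v)^\top]$ converges uniformly to
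\[
\Sigma(v)=c\int|e^{iv\cdot\xi}-1|^{2N}\,\xi\xi^\top|\xi|^{-2s}\,d\xi .
\]
In the given basis, substitute $\xi_2=t\xi_1$. The off-diagonal entries vanish. The diagonal ones are a common multiple of $|v|^{2\kappa}I_0$ and $|v|^{2\kappa}I_2$, where $I_j=\int t^j(1+t^2)^{-s}dt$. Integration by parts gives $(2s-2)I_2=I_0+I_2$, that is, $I_0=(2\nu-1)I_2$.

For $l\ge k$, since $N>2\kappa$,
\[
|\Cov(U_k(v),U_l(v))|\lesssim2^{(k+l)\kappa}\int_0^\infty r^{-2\kappa-1}\min(1,2^{-l}r)^N\,dr\lesssim2^{-(l-k)\kappa}.
\]
Fix $0<b<\min(\kappa,1)$. The inequality
\[
|(e^{iv\cdot\xi}-1)^N-(e^{iv'\cdot\xi}-1)^N|\lesssim|v-v'|^b\min(|\xi|^N,|\xi|^b)
\]
gives $\|U_k(v)-U_k(v')\|_{L^2}\lesssim|v-v'|^b$, uniformly in $k$.

Let $S_n(v)$ be the left-hand side of (\ref{lln}) minus its mean. The two estimates give $\|S_n(v)\|_{L^2}\lesssim n^{-1/2}$ and $\|S_n(v)-S_n(v')\|_{L^2}\lesssim|v-v'|^b$. All moments are comparable in the second Wiener chaos, so
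\[
\|S_n(v)-S_n(v')\|_{L^r}\lesssim n^{-1/4}|v-v'|^{b/2}\quad\text{for every }r<\infty.
\]
Since $S_n(0)=0$, Kolmogorov's criterion yields $\|\sup_v|S_n(v)|\|_{L^r}\lesssim n^{-1/4}$ for large $r$. The Borel--Cantelli lemma concludes.
\hfill$\Box$
\vspace{0.3cm}

\noindent{\bf Proof of Proposition \ref{prop-smooth}.}
\emph{Choice of the level.} Call a point $x$ good if (\ref{lln}) holds at $x$ and $\nabla X(x)\neq0$, and let $\mathcal B$ be the set of the other points. By Lemma \ref{lem-good}, Fubini's theorem and the coarea formula, almost surely
\[
\int_\R\mathcal H^1(\mathcal B\cap\{X=u\})\,du=\int_{\mathcal B}|\nabla X|=0 .
\]
We can thus fix a constant level $u$ such that, almost surely, $\mathcal H^1$-almost every point of $\{X=u\}$ is good. Let $\Gamma_0=\{z\in\Gamma\,/\,\nabla X(\theta(z))\ne0\}$. It has full measure in $\Gamma$, so it is dense by Lemma \ref{lem-anti}. The implicit function theorem gives its regularity. The rest of the proof is deterministic.

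\emph{From the curve to its tangent.} Choose a non-integer $\kappa'\in(0,\kappa)$ such that $\kappa'+b^2>\kappa$, where now $b=\min(\kappa',1)$. On an arc of $\Gamma_0$, the maps $z$ and $\sigma=\theta\circ z$ are $\mathcal C^{1+\kappa'}$, and $G=\nabla X\circ\sigma$ is $\mathcal C^{\kappa'}$. For almost every $t$, the point $x=\sigma(t)$ is good. Fix such a $t$ and let $v=\sigma'(t)=J\tau$.

Write $\nabla X(x+y)=P(y)+R(y)$, where $P$ is the Taylor polynomial of degree $\lfloor\kappa'\rfloor$. For $|y|,|y'|\lesssim\eps$, we have $|R(y)-R(y')|\lesssim\eps^{\kappa'-b}|y-y'|^b$. Since $\sigma(t+r)-x=rv+O(|r|^{1+b})$, it follows that
\[
R(\sigma(t+r)-x)=R(rv)+O(|r|^{\kappa'+b^2}).
\]
The operator $\Delta_\eps$ annihilates $r\mapsto P(rv)$. Applied to the $\mathcal C^{1+\kappa'}$ functions $P(\sigma-x)$ and $z$, it gives $O(\eps^{1+\kappa'})$. Hence
\begin{equation}
\label{straight}
2^{k\kappa}\Delta_{2^{-k}}G(t)=U_k(x,v)+o(1),\qquad 2^{k\kappa}\Delta_{2^{-k}}z(t)=o(1).
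\end{equation}

\emph{A chain rule.} If $F$ is $\mathcal C^{\kappa'}$ and $\Phi$ is smooth near $F(t)$, then
\begin{equation}
\label{chain}
\Delta_\eps(\Phi\circ F)(t)=D\Phi(F(t))\,\Delta_\eps F(t)+o(\eps^\kappa).
\end{equation}
Indeed, write $F(t+r)=P_1(r)+R_1(r)$, where $P_1$ is the Taylor polynomial and $R_1=O(|r|^{\kappa'})$. Then $\Phi(F)=\Phi(P_1)+D\Phi(F(t))R_1+O(|r|^{\kappa'+b})$. Moreover $\Delta_\eps P_1=0$ and $\Delta_\eps\Phi(P_1)=O(\eps^N)$. We shall apply (\ref{chain}) to $F=(z,G)$. By (\ref{straight}), only the derivative with respect to $G$ contributes.

\emph{Computation of the brackets.} Let $e=v/|v|$. For the moment, define $p$ and $q$ by
\[
p+iq=\frac{J(i\tau)}{J\tau},\qquad\text{that is,}\qquad p=\frac{J\tau\cdot J(i\tau)}{|v|^2},\quad q=\frac{\det J}{|v|^2}>0.
\]
The vector $\nabla Y=J^\top G$ is a positive multiple of $i\tau$. It follows that $G=|G|\,ie$, that $|\nabla Y|=G\cdot J(i\tau)=q|v||G|$ and that $\alpha=\arg(J^\top G)-\pi/2$. By (\ref{chain}),
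\[
\Delta_\eps\alpha=-\frac{\Delta_\eps G\cdot e}{q|G|}+o(\eps^\kappa),\qquad
\Delta_\eps\log|G|=\frac{\Delta_\eps G\cdot ie}{|G|}+o(\eps^\kappa).
\]
By the Cauchy--Schwarz inequality, the error terms do not affect the brackets. So (\ref{lln}) and (\ref{straight}) give
\[
[\alpha,\alpha]=\frac{c_0(2\nu-1)|v|^{2\kappa}}{q^2|G|^2},\qquad[\alpha,\log|G|]=0,\qquad[\log|G|,\log|G|]=\frac{q^2[\alpha,\alpha]}{2\nu-1}.
\]
This proves \textit{(i)}, with
\[
\beta=\text{constant}+(\nu+1)\log|J(z)e^{i\alpha}|-\log\det J(z)-\log|G| .
\]
This is again a smooth function of $(z,G)$, and $\partial_\alpha\log|Je^{i\alpha}|=p$. A second use of (\ref{chain}) gives
\[
\Delta_\eps\beta=(\nu+1)\,p\,\Delta_\eps\alpha-\Delta_\eps\log|G|+o(\eps^\kappa).
\]
Consequently,
\[
[\alpha,\beta]=(\nu+1)\,p\,[\alpha,\alpha],\qquad[\beta,\beta]=\Big((\nu+1)^2p^2+\frac{q^2}{2\nu-1}\Big)[\alpha,\alpha],
\]
and $p$ and $q$ have the values stated in \textit{(ii)}. Finally, (\ref{polar}) gives $p+iq=i(\tau-\mu\bar\tau)/(\tau+\mu\bar\tau)$, which is equivalent to (\ref{formula}).
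\hfill$\Box$

\subsection{Case of a non-differentiable field}

Here $\nu\le1$. We set $\omega(\eps)=\eps^\nu$ if $\nu<1$ and $\omega(\eps)=\eps\sqrt{\log(1/\eps)}$ if $\nu=1$. On $D\cap(D-\eps v)$, the sign changes in direction $v$ are recorded by the measure
\[
n_{\eps,v}(dx)=\omega(\eps)^{-1}\,|\one_A(x+\eps v)-\one_A(x)|\,dx .
\]

\begin{prop}
\label{prop-rough}
Let $\nu\le1$ and $\eps_k=\exp(-e^k)$. Almost surely, there is a Radon measure $\ell$ on $D$, whose support is exactly $\Gamma$, such that $n_{\eps_k,v}$ converges vaguely to $|Jv|^\nu\ell$ for $v\in\{1,i,1+i\}$.
\end{prop}
{\bf Proof.}
We take $u=0$ and a Mat\'ern field $X$. By the expansion of its covariance at the origin \cite{St99}, we can normalize it so that
\begin{equation}
\label{incr}
\E|X(z)-X(0)|=\omega(|z|)\big(1+O(1/\log(1/|z|))\big).
\end{equation}
We also have $|\partial^jC(z)|\lesssim|z|^{-|j|}$ for $|j|\le2$.

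\emph{Non-degeneracy.} For $\Lambda\ge1$, write $Y=Y_\Lambda+Y^\Lambda$, where the two independent terms come from the frequencies $|\xi|\le\Lambda$ and $|\xi|>\Lambda$ of $X$. The covariance matrix of $(Y^\Lambda(x),Y^\Lambda(y))$ has eigenvalues $\int_{|\xi|>\Lambda}(1\pm\cos z\cdot\xi)f(\xi)d\xi$, where $z=\theta(x)-\theta(y)$. Their sum is of order $\Lambda^{-2\nu}$. On each circle of radius at least $1/|z|$, the mean of $\cos z\cdot\xi$ is uniformly bounded away from $\pm1$. So each eigenvalue is $\gtrsim(\Lambda+|z|^{-1})^{-2\nu}$, and the density of this pair satisfies
\begin{equation}
\label{dens}
p^\Lambda_{x,y}\lesssim\Lambda^\nu(\Lambda^\nu+|x-y|^{-\nu}),\qquad x,y\in D.
\end{equation}
Taking $\Lambda=1$, we see that the density $p_{x,y}$ of $(Y(x),Y(y))$ is $\lesssim|x-y|^{-\nu}$ and that the eigenvalues of its covariance matrix are $\gtrsim|x-y|^2$.

\emph{Convergence.} Write $\omega=\omega(\eps)$, $\eta=(\log(1/\eps))^{-1/2}$ and $U=(Y(x+\eps v)-Y(x))/\omega$. Let $F_\eps(x)=\omega^{-1}g(Y(x)/\omega,U)$, where $g$ is one of the functions
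\[
g(a,U)=\tfrac12\one_{|a|<1},\qquad g(a,U)=|J(x)v|^{-\nu}\one_{a(a+U)<0} .
\]
The second choice gives the density of $|Jv|^{-\nu}n_{\eps,v}$. In both cases $g$ is bounded and vanishes for $|a|>1+|U|$. Moreover $\int\E[g(a,U_0)]\,da=1$ if $U_0$ is centered Gaussian with $\E|U_0|=|J(x)v|^\nu$.

Let $F'_{\eps'}(y)$ be a second quantity of this kind, with $\eps'\le\eps$, and use primes for the objects attached to it. We claim that, for some constant $K_0$,
\begin{equation}
\label{mom}
\E[F_\eps(x)F'_{\eps'}(y)]\lesssim|x-y|^{-\nu},\qquad
\big|\E[F_\eps(x)F'_{\eps'}(y)]-p_{x,y}(0,0)\big|\lesssim\eta\,|x-y|^{-K_0}.
\end{equation}
The expectation in question equals
\begin{equation}
\label{cond}
\iint p_{x,y}(\omega a,\omega'a')\,\E\big[g(a,U)g'(a',U')\,\big|\,Y(x)=\omega a,\,Y(y)=\omega'a'\big]\,da\,da' .
\end{equation}
Write $p_{x,y}(\omega a,\omega'a')=p_{x,y}(0,0)e^{-Q/2}$. Under the conditioning, $U$ and $U'$ have bounded variances, and their means are $O(\sqrt Q)$ by the Cauchy--Schwarz inequality. Either $Q$ exceeds a small multiple of $a^2+a'^2$, or a Gaussian tail bound applies to $\{|a|\le1+|U|,\,|a'|\le1+|U'|\}$. In both cases the integrand is $\lesssim p_{x,y}(0,0)e^{-c_1(a^2+a'^2)}$ for some $c_1>0$. This gives the first bound.

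For the second bound we may assume that $\eta$ is less than a small multiple of a high power of $|x-y|$, since otherwise it follows from the first. We have
\[
\Cov(Y(x),U)=O(\omega),\qquad\Cov(Y(y),U)=O\Big(\frac{\eps}{\omega|x-y|}\Big),
\]
similar bounds for $U'$, and $\Cov(U,U')=O\big(\frac{\eps\eps'}{\omega\omega'}|x-y|^{-2}\big)$. Note that $\omega+\eps/\omega\lesssim\eta$. With (\ref{incr}), this shows that the covariance matrix of $(Y(x),Y(y),U,U')$ is within $O(\eta|x-y|^{-2})$ of that of $(Y(x),Y(y),U_0,U_0')$, where $Y$, $U_0$ and $U_0'$ are independent. The eigenvalues of both matrices are bounded above and are $\gtrsim|x-y|^2$.

Compare the density of the first vector at $(\omega a,\omega'a',t,t')$ with that of the second at $(0,0,t,t')$, for $|a|\le1+|t|$ and $|a'|\le1+|t'|$. By the mean value theorem, they differ by $O(\eta|x-y|^{-K_0}e^{-c_2(t^2+t'^2)})$ for some $c_2>0$. Inserting this in (\ref{cond}) completes the proof of (\ref{mom}).

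Let $\varphi\in\mathcal C_c(D)$. We use the first bound for $|x-y|\le\eta^{1/(K_0+1)}$ and the second one elsewhere. This gives
\[
\E\Big[\int\varphi F_\eps\int\varphi F'_{\eps'}\Big]=\iint\varphi(x)\varphi(y)\,p_{x,y}(0,0)\,dx\,dy+O(\eta^{1/(K_0+1)}).
\]
So all the families $\int\varphi F_\eps$ converge in $L^2$ to the same limit $\ell(\varphi)$, with squared error $O(\eta^{1/(K_0+1)})$. For $\eps=\eps_k$ we have $\eta=e^{-k/2}$, and the convergence is almost sure. Using countably many functions $\varphi$, we obtain vague convergence to a Radon measure $\ell$. It is clearly carried by $\Gamma$.

\emph{Support of $\ell$.} Let $B$ be a rational disc in $D$. By Lemma \ref{lem-anti}, if $B$ meets $\Gamma$, then $Y$ is negative on one side and positive on the opposite side of some closed rectangle in $B$, which can be taken from a countable family. Fix such a rectangle, write it as $I\times[t_0,t_1]$ in suitable coordinates $(r,t)$, and let $\mathcal O$ be the event that $Y<0$ on $I\times\{t_0\}$ and $Y>0$ on $I\times\{t_1\}$. It is enough to prove that $\ell(B)>0$ almost surely on $\mathcal O$.

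Let $\Lambda$ run through the powers of $2$, and let $\mathcal F_\Lambda$ be the $\sigma$-field generated by the frequencies $|\xi|\le\Lambda$. Almost surely, $Y_\Lambda\to Y$ uniformly on $T$, by martingale convergence in $\mathcal C(T)$. The Sobolev embedding gives $\E\sup_T|\nabla Y_\Lambda|^2\lesssim\Lambda^6$, so $\sup_T|\nabla Y_\Lambda|\le\Lambda^4$ for large $\Lambda$. Let $\mathcal O_\Lambda\in\mathcal F_\Lambda$ be the event that this bound holds and that $Y_\Lambda$ has the above signs on the two sides. On $\mathcal O$, it occurs for all large $\Lambda$.

On $\mathcal O_\Lambda$, let $t(r)$ be the first zero of $Y_\Lambda(r,\cdot)$ in $[t_0,t_1]$. Let $\varphi$ be the uniform probability density on
\[
S=\{(r,t)\;/\;r\in I,\ |t-t(r)|<\Lambda^{-5}\}.
\]
For large $\Lambda$, we have $S\subset B$ and $|Y_\Lambda|\le\Lambda^{-1}\le\Lambda^{-\nu}$ on $S$. A disc of radius $\rho$ has $\varphi$-mass $\lesssim\min(\rho,\Lambda^5\rho^2)$. Since $\nu\le1$, it follows that $\int\varphi(y)|x-y|^{-\nu}dy\lesssim\log\Lambda$, uniformly in $x\in D$.

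The $L^2$ convergence above, with the first choice of $g$, gives the conditional moment measures of $\ell$ given $\mathcal F_\Lambda$. By dominated convergence, the first has density $p^\Lambda(-Y_\Lambda(x))$, where $p^\Lambda$ is the density of $Y^\Lambda(x)$. The second has density $p^\Lambda_{x,y}(-Y_\Lambda(x),-Y_\Lambda(y))$. The variance of $Y^\Lambda(x)$ is of order $\Lambda^{-2\nu}$ and $\varphi$ is $\mathcal F_\Lambda$-measurable. With (\ref{dens}), we get
\[
\E[\ell(\varphi)\,|\,\mathcal F_\Lambda]\gtrsim\Lambda^\nu,\qquad
\E[\ell(\varphi)^2\,|\,\mathcal F_\Lambda]\lesssim\Lambda^\nu(\Lambda^\nu+\log\Lambda)\lesssim\Lambda^{2\nu}.
\]
By the Cauchy--Schwarz inequality, $\Prob(\ell(B)>0\,|\,\mathcal F_\Lambda)$ is bounded below on $\mathcal O_\Lambda$ by a positive constant independent of $\Lambda$. L\'evy's zero-one law gives $\ell(B)>0$ almost surely on $\mathcal O$.
\hfill$\Box$

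\subsection{General method}

The two cases combine into one procedure, which uses no knowledge of $X$, $\theta$ or $u$.

\begin{met}
\label{method}
We observe $A\cap B$, where $B\subset D$ is an open set that meets $\Gamma$.
\begin{itemize}
\item[(a)] Suppose that some piece of $\Gamma\cap B$ is a $\mathcal C^1$ arc. Take for $\nu$ the supremum of the numbers $r$ such that some piece is a $\mathcal C^r$ arc. On all the arcs where Proposition \ref{prop-smooth}(i) holds, compute $\mu$ almost everywhere by (\ref{formula}). Take the continuous function on $\Gamma\cap B$ that agrees $\mathcal H^1$-almost everywhere with the result.
\item[(b)] Otherwise, choose a non-negative $\varphi\in\mathcal C_c(B)$ that is not identically zero on $\Gamma$, and take
\[
\nu=\lim_{k\to\infty}\frac{\log\int\varphi(x)\,|\one_A(x+\eps_k)-\one_A(x)|\,dx}{\log\eps_k}.
\]
Form the limits $n_v$ of $n_{\eps_k,v}$ for $v\in\{1,i,1+i\}$. At each point of $\Gamma\cap B$, the continuous versions of $(dn_v/dn_1)^{2/\nu}$ are the values of a quadratic form at these three vectors. Normalize its matrix to have determinant $1$, and take the number $\mu$ for which it equals $L_\mu^2$.
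\end{itemize}
\end{met}

\begin{thm}
\label{thm-id}
For every model, the following holds almost surely, for all open sets $B\subset D$ that meet $\Gamma$.
\begin{itemize}
\item[(i)] Method \ref{method} returns the true $\nu$ and the true $\mu$ on $\Gamma\cap B$.
\item[(ii)] Every function in $\mathcal C^\infty(B)$ that vanishes on $\Gamma\cap B$ vanishes there to infinite order.
\end{itemize}
\end{thm}
{\bf Proof.}
Let $\nu>1$. Suppose that a piece of $\Gamma$ lies in a $\mathcal C^r$ curve with $r>\nu$. Then an arc of $\Gamma_0$ is of class $\mathcal C^r$. On it, $\Delta_\eps\alpha=o(\eps^\kappa)$ and so $[\alpha,\alpha]=0$, which contradicts Proposition \ref{prop-smooth}\textit{(i)}. Hence case (a) applies and returns $\nu$. The arcs used in (a) cover $\Gamma_0\cap B$, so the formula gives $\mu$ at $\mathcal H^1$-almost every point of $\Gamma\cap B$. The continuous version is unique because every piece has positive measure.

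Let $\nu\le1$. Suppose that a piece of $\Gamma$ lies in a $\mathcal C^1$ curve. Near one of its points, the set where $\one_A(x+\eps)\ne\one_A(x)$ then has area $O(\eps)=o(\omega(\eps))$. So $\ell$ vanishes near this point, which contradicts Proposition \ref{prop-rough}. Hence case (b) applies. It returns $\nu$ because $\log\omega(\eps)/\log\eps\to\nu$ and $\ell(\varphi)>0$. It returns $\mu$ by (\ref{polar}).

In both cases, no piece of $\Gamma$ lies in a $\mathcal C^\infty$ curve. If a smooth real function vanishes on $\Gamma\cap B$, the implicit function theorem therefore forces its gradient to vanish on $\Gamma\cap B$. Induction on the order of the derivatives gives \textit{(ii)}.
\hfill$\Box$

\begin{cor}[Real-analytic deformations]
\label{cor-an}
Let $(X,\theta,u)$ be a model in which $\theta$ is real-analytic on $\R^2$. Almost surely, for every disc $B\subset D$ that meets $\Gamma$, the set $A\cap B$ determines $\theta$ up to a similarity. More precisely, the real-analytic deformations whose dilatation agrees on $\Gamma\cap B$ with the output of Method \ref{method} are exactly the maps $a\theta+b$, with $a\in\C\setminus\{0\}$ and $b\in\C$.
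\end{cor}
{\bf Proof.}
Let $\theta'$ be such a deformation and let $\mu'$ be its dilatation. By Theorem \ref{thm-id}, the real-analytic function $\mu'-\mu$ vanishes to infinite order at some point, hence on all of $\R^2$. So $\theta'\circ\theta^{-1}$ is a holomorphic bijection of $\C$, and it is affine. The converse is clear.
\hfill$\Box$
\vspace{0.3cm}

By Theorem \ref{thm-conf}, the similarity itself cannot be identified, even if the law of $X$ and the level are known.

\section{Does an excursion set determine anything else?}
\label{sec-main}

We now show that Method \ref{method} extracts everything that can be known with certainty. If an observed set gives an output compatible with two models, it cannot rule out either of them.

\begin{thm}
\label{thm-main}
For $j\in\{1,2\}$, let $(X_j,\theta_j,u_j)$ be a model, with index $\nu_j$ and dilatation $\mu_j$, and let $P_j$ be the law of its excursion set in the bounded convex window $D$. Put
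\[
K=\{x\in D\;/\;\mu_1(x)=\mu_2(x)\}\ \text{ if }\nu_1=\nu_2,\qquad K=\emptyset\ \text{ otherwise.}
\]
Then the restrictions of $P_1$ and $P_2$ to the event $\{\Gamma\subset K\}$ are equivalent, and their restrictions to its complement are mutually singular.
\end{thm}

The equivalence does not follow from Theorem \ref{thm-conf} by localization, because $K$ may have empty interior. We use instead the fact that the reference field couples all dilatations.
\vspace{0.3cm}

\noindent{\bf Proof.}
By Theorem \ref{thm-id}\textit{(i)}, $P_j$ is carried by the sets for which either $\Gamma$ is empty or Method \ref{method} returns $\nu_j$ and the restriction of $\mu_j$ to $\Gamma$. A set that has this property for both values of $j$ satisfies $\Gamma\subset K$. This proves the singularity.

If $\nu_1=\nu_2$, let $K_\infty$ be the compact set of points of $T$ at which $\mu_1-\mu_2$ vanishes to infinite order. Otherwise let $K_\infty=\emptyset$. By Theorem \ref{thm-id}\textit{(ii)}, the events $\{\Gamma\subset K\}$ and $\{\Gamma\subset K_\infty\}$ agree up to a null set for both laws. If $K_\infty$ is empty, the latter event consists of the two outcomes $A=\emptyset$ and $A=D$. Each has positive probability under both laws, by (\ref{CM}) with a large constant $h$. So we assume that $K_\infty\neq\emptyset$.

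Let $\mathcal N$ be a Borel subset of $\{\Gamma\subset K_\infty\}$ with $P_2(\mathcal N)>0$. By symmetry, it is enough to show that $P_1(\mathcal N)>0$. We build $Z_j=Z_{\mu_j}$, $j\in\{1,2\}$, from the same field $Z$. By Proposition \ref{prop-nf}, the event $\mathcal E$ that $D\cap\{Z_2\ge0\}$ belongs to $\mathcal N$ has positive probability.

Take a Whitney decomposition of $\R^2\setminus K_\infty$. It consists of closed squares $Q$ with disjoint interiors and with sides $r_Q\asymp\mathrm{dist}(Q,K_\infty)$. We keep those that meet $D$, so that $\sum r_Q^2<\infty$. Let $Q^*$ be a slightly larger open square that is disjoint from $K_\infty$, and let $\psi_Q\in\mathcal C_c^\infty(Q^*)$ be non-negative and equal to $1$ on $Q$.

By Taylor's formula, $|\mu_1-\mu_2|\lesssim r_Q^5$ on $Q\cap D$. Since $\nabla_mZ$ is continuous, there is a finite random variable $\Xi$ such that
\begin{equation}
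\label{close}
|Z_1-Z_2|\le\Xi\,r_Q^5\quad\text{on }Q\cap D,\text{ for every }Q.
\end{equation}
Next we apply Lemma \ref{lem-anti} with $\delta=r_Q^4$. Since $\sum r_Q^2<\infty$, the Borel--Cantelli lemma shows that, almost surely, all but finitely many squares satisfy
\begin{equation}
\label{far}
\Big|\inf_{Q^*\cap D}Z_2\Big|>r_Q^4,\qquad\Big|\sup_{Q^*\cap D}Z_2\Big|>r_Q^4,\qquad\Xi\,r_Q<1.
\end{equation}
Let $\mathcal Q$ be the finite family of the other squares.

Almost surely on $\mathcal E$, the zeros of $Z_2$ in $D$ lie in $K_\infty$, by Lemma \ref{lem-anti}. So $Z_2$ has a constant sign $\epsilon_Q\in\{\pm1\}$ on each convex set $Q^*\cap D$. Choose an integer $n>\sup_T|Z_1|$ and put
\[
h=n\sum_{Q\in\mathcal Q}\epsilon_Q\psi_Q .
\]
At every point of $D$, each term of this sum is zero or has the sign of $Z_2$. We check that $Z_1+h$ and $Z_2$ have the same sign everywhere in $D$.
\begin{itemize}
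\item On $K_\infty$, we have $h=0$ and $Z_1=Z_2$.
\item On a square outside $\mathcal Q$, $Z_1$ has the sign of $Z_2$ by (\ref{close}) and (\ref{far}), and adding $h$ preserves this sign.
\item On a square of $\mathcal Q$, $h$ has the sign of $Z_2$ and $|h|\ge n>|Z_1|$.
\end{itemize}
The random function $h$ takes its values in a countable set of smooth functions. For one deterministic $h$ in this set, $D\cap\{Z_1+h\ge0\}$ therefore belongs to $\mathcal N$ with positive probability. By (\ref{CM}) and Proposition \ref{prop-nf}, $P_1(\mathcal N)>0$.
\hfill$\Box$

\begin{cor}
\label{cor-iff}
The laws $P_1$ and $P_2$ of Theorem \ref{thm-main} are equivalent if and only if $\nu_1=\nu_2$ and $\theta_2\circ\theta_1^{-1}$ is holomorphic on $\theta_1(D)$.
\end{cor}
{\bf Proof.}
The condition means that $K=D$. If it fails, $D\setminus K$ contains a disc. By (\ref{CM}), $Y$ takes both signs in this disc with positive probability, so the singular part is not zero.
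\hfill$\Box$
\vspace{0.3cm}

A spiral deformation is one of the form $\theta(re^{it})=\theta(r)e^{\pm it}$. It is proved in \cite{F17} that these are the deformations that preserve isotropy in law, and also those for which the mean Euler characteristics are invariant under rotations. For our models, it is enough to require the invariance of the null sets of one excursion set.

\begin{cor}
\label{cor-spiral}
Let $(X,\theta,u)$ be a model with $\theta(0)=0$. The sets $A$ and $\rho(A)$ have equivalent laws for every disc $D$ centered at $0$ and every rotation $\rho$ about $0$ if and only if $\theta$ is a spiral deformation.
\end{cor}
{\bf Proof.}
The set $\rho^{-1}(A)$ is the excursion set of the model $(X,\theta\circ\rho,u\circ\rho)$. By Corollary \ref{cor-iff}, the property holds if and only if every map $\theta\circ\rho\circ\theta^{-1}$ is holomorphic on $\C$. Such a map is a bijection that fixes $0$, so this amounts to $\theta(e^{it}z)=k(t)\theta(z)$ for some $k(t)\in\C\setminus\{0\}$. In that case $k$ is a continuous injective morphism from $\R/2\pi\mathbb Z$ to $\C\setminus\{0\}$, hence $k(t)=e^{\pm it}$. Conversely, spiral deformations satisfy this relation.
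\hfill$\Box$

\begin{rem}
Finite products of equivalent laws are equivalent. Hence Theorem \ref{thm-conf} also applies to finitely many independent realizations, each thresholded at finitely many levels. The deformations $\theta$ and $2\theta$ then give equivalent laws. Under \textbf{(M)}, no sequence of statistics computed from such data in a fixed bounded window can therefore converge in probability to $\det J(x)$ for both. This remains true if the covariance and the levels are known and $\theta$ is known to be a spiral deformation. The mean Euler characteristics used in \cite{F17} do determine $\det J$, so they contain information that no finite number of excursion sets in such a window can supply exactly.
\end{rem}

\begin{thebibliography}{99}

\bibitem{AC09} E. Anderes and S. Chatterjee. Consistent estimates of deformed isotropic Gaussian random fields on the plane. \emph{Ann. Statist.} 37 (2009), 2324--2350.

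\bibitem{AS08} E. Anderes and M. L. Stein. Estimating deformations of isotropic Gaussian random fields on the plane. \emph{Ann. Statist.} 36 (2008), 719--741.

\bibitem{ADD25} J.-M. Aza\"is, F. Dalmao and Y. De Castro. Gaussian random field's anisotropy using excursion sets. arXiv:2512.11085 (2025).

\bibitem{B21} C. Berzin. Estimation of local anisotropy based on level sets. \emph{Electron. J. Probab.} 26 (2021).

\bibitem{Bo98} V. I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem{C87} E. M. Caba\~na. Affine processes: a test of isotropy based on level sets. \emph{SIAM J. Appl. Math.} 47 (1987), 886--891.

\bibitem{DHKS} L. Dello Schiavo, R. Herry, E. Kopfer and K.-T. Sturm. Conformally invariant random fields, quantum Liouville measures, and random Paneitz operators on Riemannian manifolds of even dimension. arXiv:2105.13925 (2021).

\bibitem{F17} J. Fournier. Identification and isotropy characterization of deformed random fields through excursion sets. arXiv:1705.08318 (2017).

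\bibitem{GH80} D. Geman and J. Horowitz. Occupation densities. \emph{Ann. Probab.} 8 (1980), 1--67.

\bibitem{IL97} J. Istas and G. Lang. Quadratic variations and estimation of the local H\"older index of a Gaussian process. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 33 (1997), 407--436.

\bibitem{PRRZ16} M. F. Paulos, S. Rychkov, B. C. van Rees and B. Zan. Conformal invariance in the long-range Ising model. arXiv:1509.00008 (2015).

\bibitem{P65} M. B. Priestley. Evolutionary spectra and non-stationary processes. \emph{J. Roy. Statist. Soc. Ser. B} 27 (1965), 204--237.

\bibitem{SG92} P. D. Sampson and P. Guttorp. Nonparametric estimation of nonstationary spatial covariance structure. \emph{J. Amer. Statist. Assoc.} 87 (1992), 108--119.

\bibitem{Sh01} M. A. Shubin. \emph{Pseudodifferential Operators and Spectral Theory}, second edition. Springer, 2001.

\bibitem{St99} M. L. Stein. \emph{Interpolation of Spatial Data: Some Theory for Kriging}. Springer, 1999.

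\bibitem{W85} M. Wschebor. \emph{Surfaces al\'eatoires}. Lecture Notes in Mathematics 1147, Springer, 1985.

\bibitem{Z04} H. Zhang. Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. \emph{J. Amer. Statist. Assoc.} 99 (2004), 250--261.

\end{thebibliography}

\end{document}
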